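# RESOLUTION-INDEPENDENT 3D CT RECONSTRUCTION BY A SAMPLED-RAY ADMM: THE SHARP WORST-CASE RATE FOR ANISOTROPIC TOTAL VARIATION UNDER UNIFORM SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rays a stochastic method must read to solve the three-dimensional (3D) CT reconstruction problem with an anisotropic total variation penalty of weight $\mu$. We assume a box constraint on the image, bounded data, and a non-concentration condition on the rays. A Sampled-Ray ADMM (SR-ADMM) that reads $T$ uniformly random rays is shown to have expected objective gap $\mathcal O(\mu^{-1}T^{-1/2}\log^{3/4}T)$. Neither this bound nor the bound on its arithmetic cost depends on the number of voxels or of measured rays. For $\mu\le1/32$ and $T\ge\mu^{-4}$, no method based on uniform sampling has a better worst-case rate, including the logarithm. For accuracies $\varepsilon$ below a constant multiple of $\mu$, the worst-case ray complexity under uniform sampling is therefore $\Theta((\mu\varepsilon)^{-2}\log^{3/2}(1/\varepsilon))$. Adaptive ray selection can save at most the logarithmic factor. The proofs relate tomography in space to random matching in the plane.

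**Key words.** Convex optimization; Stochastic ADMM; Total variation; Sample complexity; Random matching; 3D CT reconstruction

**AMS subject classifications.** 94A08; 90C25; 65Y20; 60D05

## 1. Introduction

Many large imaging problems take the separable form

$$\min_{x,y}\Big\{\frac1K\sum_{i=1}^Kf_i(x)+g(y)\ \Big|\ Ax+By=b\Big\},\tag{1.1}$$

where $K$ is so large that a single full gradient is expensive. Stochastic versions of the Alternating Direction Method of Multipliers (ADMM) use gradients of uniformly sampled components instead. Bai, Hager and Zhang [3] placed an accelerated stochastic loop inside the $x$-step. Bai, Chen and Yu [2] added an indefinite proximal term, a relative error test and an expansion step, and applied the resulting IPS-ADMM to a CT scan with more than $10^8$ rays.

We study their CT model with bounds on the attenuation. Let $Q=[0,1)^3$ and let $n$ be a power of two. Let $X_n$ be the set of functions $Q\to[0,1]$ that are constant on each half-open dyadic cube (voxel) of side $1/n$. Given lines $\ell_1,\dots,\ell_K$ and data $b_1,\dots,b_K$, the problem is

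$$F^*=\min_{x\in X_n}F(x),\qquad F(x)=f(x)+\mu\,\mathrm{TV}(x),\tag{1.2}$$

where

$$f(x)=\frac1K\sum_{i=1}^K(\mathcal R_ix-b_i)^2,\qquad \mathcal R_ix=\int_{\ell_i\cap Q}x,\qquad \mathrm{TV}(x)=\frac1{n^2}\sum_{u\sim v}|x_u-x_v|.$$

The last sum runs over pairs of voxels with a common face.

The general theory gives weak guarantees for (1.2) on fine grids. A stochastic gradient is supported on the voxels along one line. When the residual and the chord length are of order one, its squared $L^2$ norm is of order $n^2$. With the scalar metric used in [2], the bound of [2, Theorem 3.8] is then no better than order $n/\sqrt T$ after $T$ rays. Passing to a grid with $n\approx1/\varepsilon$ removes $n$, but leaves a requirement of order $\varepsilon^{-4}$ rays. We ask how many rays the problem itself requires.

Stochastic solvers for tomography are developed in [4, 5, 14], and their gain over deterministic solvers is examined in [16]. Statistical rates for total variation are known for denoising [11] and for inverse problems in a white noise model [8]. Recovery from random projection angles is analyzed in [1]. To our knowledge, the sharp number of individual rays needed to minimize (1.2) for arbitrary bounded data has not been determined.

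We determine it, for uniform sampling, from two results on planar matching. One is the Leighton–Shor bound [13], in the Gaussian form of Ding and Wirth [9]. The other is Shor's lower bound for up-right matching [15]. Matching estimates were used earlier for total variation on point clouds in [10]. The new steps here are a slicing argument that applies the planar bound to general families of rays in space, and CT instances whose objective gap contains the planar lower bound.

**Notations.** The letters $c,C,c_1,\dots$ denote positive absolute constants; $c$ and $C$ may change from line to line. Logarithms are natural. We write $x^*$ for a minimizer of (1.2), and $|\ell\cap v|$ for the length of a line $\ell$ in a set $v$. If $m\le n$ is a power of two, then $X_m\subset X_n$, and on $X_m$ the value of $\mathrm{TV}$ is unchanged when it is computed on the $m$-grid. The operator $P_m$ averages over the voxels of the $m$-grid.

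## 2. Development of SR-ADMM

In this section we state the assumption on the scan and describe the method.

**ASSUMPTION 2.1.** *We have $0<\mu\le1$ and $|b_i|\le2$ for all $i$. There is $\theta\ge1$ such that every dyadic cube in $Q$ of side $r\ge1/n$ meets at most $\theta r^2K$ of the rays.*

Consider a cone-beam view whose source is bounded away from $Q$ and whose $K_0\ge cn^2$ rays make mutual angles at least $cK_0^{-1/2}$. A cube of side $r\ge 1/n$ subtends an angle $\mathcal O(r)$, so it meets $\mathcal O(r^2K_0+1)=\mathcal O(r^2K_0)$ of these rays. The condition is preserved when views are combined. Thus $\theta$ is a constant for such scanners, whatever the number of views. The data need not be consistent with any image.

Since $0\le\mathcal R_ix\le\sqrt3$ on $X_n$, each loss $(\mathcal R_ix-b_i)^2$ lies in $[0,14]$ and is $8$-Lipschitz as a function of $\mathcal R_ix$.

The method draws indices $i_1,\dots,i_T$, chooses a grid size $m$ matched to $T$, and minimizes

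$$F_T=f_T+\mu\,\mathrm{TV},\qquad f_T(x)=\frac1T\sum_{s=1}^T(\mathcal R_{i_s}x-b_{i_s})^2,$$

over $X_m$. Write $F_T(x)=h(\mathcal Ax)$, where

$$\mathcal Ax=\Big((\mathcal R_{i_s}x)_s,\ \big(\mu m(x_u-x_v)\big)_{u\sim v}\Big),\qquad h(y',y'')=\frac1T\sum_s(y'_s-b_{i_s})^2+\frac1{m^3}\sum_{u\sim v}|y''_{uv}|.$$

Images carry the $L^2(Q)$ norm. The vector $y=(y',y'')$ has squared norm $T^{-1}\sum (y_s')^2+m^{-3}\sum (y_{uv}'')^2$.

---

**ALG. 2.1. Sampled-Ray ADMM (SR-ADMM)**

**Parameters:** an integer $T\ge\max\{\theta,3\}$; the largest power of two $m\le\min\{n,\sqrt{\theta T/\log T}\}$; $\tau=1/(4m)$; $N=\lceil272m\sqrt T\rceil$.

**Initialization:** draw $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,K\}$, and set $(x^0,y^0,z^0)=0$.

**For** $k=0,1,\dots,N$

1. $x^{k+1}=\Pi_{X_m}\big(x^k-\tau\mathcal A^*[z^k+\tau(\mathcal Ax^k-y^k)]\big)$.
2. $y^{k+1}=\arg\min_y\big\{h(y)-\langle z^k,y\rangle+\frac\tau2\|\mathcal Ax^{k+1}-y\|^2\big\}$.
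3. $z^{k+1}=z^k+\tau(\mathcal Ax^{k+1}-y^{k+1})$.

**end**

**Return** $\widehat x=\frac1N\sum_{k=1}^Nx^{k+1}$.

---

The projection in step 1 is a clipping, and step 2 has a closed form in each coordinate. The loop is the usual linearized ADMM applied to a sample average. The method has three main properties.

(i) **Independence of the resolution.** Under Assumption 2.1, the expected gap in the full problem (1.2) is at most $C\rho_T/\mu$, where

$$\rho_T=\sqrt{\theta/T}\,(\log T)^{3/4}.$$

The method performs $\mathcal O(\theta^2T^{5/2})$ arithmetic operations (Theorem 3.7).

(ii) **Optimality under uniform sampling.** For fixed $\theta$, $\mu\le1/32$ and $T\ge\mu^{-4}$, this gap is optimal in the worst case over admissible scans, up to a constant factor (Theorem 4.4).

(iii) **Limited gain from adaptivity or many views.** For small $\mu$ and $T\ge\mu^{-4}$, adaptive ray selection still leaves a worst-case gap of $c/(\mu\sqrt T)$. A gap of $c/\sqrt T$ remains for a parallel-beam scan covering all angles (Theorem 4.6).

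## 3. Convergence analysis

The error of SR-ADMM comes from the iterations, the coarse grid and the sampling. We first bound the two deterministic parts and then treat the sampling. Assumption 2.1 is in force throughout this section.

### 3.1. Variational characterization

The first lemma is the ergodic estimate of [6] in our normalization.

**LEMMA 3.1.** *The output of SR-ADMM satisfies $F_T(\widehat x)\le\min_{X_m}F_T+T^{-1/2}$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$(\mathcal R_ix)^2\le\sqrt3\sum_v|\ell_i\cap v|\,x_v^2\le3m^2\|x\|^2.$$

The second block of $\mathcal Ax$ has squared norm at most $12m^2\|x\|^2$. Hence $\|\mathcal A\|\le1/\tau$, and

$$0\preceq H:=\begin{bmatrix}I/\tau&\mathcal A^*\\ \mathcal A&I/\tau\end{bmatrix}\preceq\frac2\tau I.$$

Put $\mathcal L(x,z)=\langle\mathcal Ax,z\rangle-h^*(z)$ and $w^k=(x^k,z^{k-1})$, so that $w^1=0$. For $k\ge1$ and $x\in X_m$, the optimality conditions give

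$$\mathcal Ax^k-\frac{z^k-z^{k-1}}\tau\in\partial h^*(z^k),\qquad \Big\langle\mathcal A^*(2z^k-z^{k-1})+\frac{x^{k+1}-x^k}\tau,\ x-x^{k+1}\Big\rangle\ge0.$$

Consequently, for every $w=(x,z)$ with $x\in X_m$,

$$\mathcal L(x^{k+1},z)-\mathcal L(x,z^k)\le\langle H(w^{k+1}-w^k),w-w^{k+1}\rangle\le\tfrac12\|w-w^k\|_H^2-\tfrac12\|w-w^{k+1}\|_H^2.$$

Average over $k=1,\dots,N$ and choose $z\in\partial h(\mathcal A\widehat x)$. Then $\mathcal L(\widehat x,z)=F_T(\widehat x)$, while $\mathcal L(x,z^k)\le F_T(x)$. Also $\|w\|^2\le1+64+3$. Thus $F_T(\widehat x)-F_T(x)\le68/(\tau N)\le T^{-1/2}$. ∎

**LEMMA 3.2.** *Every $x\in X_n$ satisfies*

$$\mathrm{TV}(P_mx)\le\mathrm{TV}(x),\qquad F(P_mx)\le F(x)+28\rho_T\mathrm{TV}(x).$$

*Proof.* Let $\mathrm{TV}_j$ be the part of $\mathrm{TV}$ coming from faces normal to the $j$th axis. The triangle inequality gives

$$\mathrm{TV}_j(P_mx)\le m\int_{Q\cap(Q-e_j/m)}|x(t+e_j/m)-x(t)|\,dt\le\mathrm{TV}_j(x).$$

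The operator $P_m$ is a product of three one-dimensional averaging operators. Each is an $L^1$ contraction, and the $j$th moves $x$ by at most $\mathrm{TV}_j(x)/m$ in $L^1$. Therefore $\|x-P_mx\|_{L^1}\le\mathrm{TV}(x)/m$.

For any $u$ that is constant on the voxels of the $n$-grid, Assumption 2.1 gives

$$\frac1K\sum_i|\mathcal R_iu|\le\sum_v|u_v|\,\frac{\sqrt3}n\,\frac\theta{n^2}=\sqrt3\,\theta\|u\|_{L^1}.$$

Hence $|f(P_mx)-f(x)|\le14\theta\,\mathrm{TV}(x)/m$. If $m=n$, the difference is zero. Otherwise $2m>\sqrt{\theta T/\log T}$, so $14\theta/m\le28\rho_T$. ∎

### 3.2. More technical results

For a finite set $A\subset\mathbb Z^2$, let $|\partial A|$ count the lattice edges with exactly one endpoint in $A$. We use the following published result.

**THEOREM 3.3 (Ding and Wirth [9]; cf. Leighton and Shor [13]).** *Let $(\gamma_v)_{v\in\mathbb Z^2}$ be independent standard Gaussians and let $M\ge3$. Then*

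$$\mathbb E\max_A\frac{\sum_{v\in A}\gamma_v}{|\partial A|}\le C(\log M)^{3/4},$$

*where $A$ ranges over the connected subsets of $[-M,M]^2\cap\mathbb Z^2$ containing the origin.*

For an $m\times m$ array $W$, define the norm

$$\|W\|_*=\max_{A\ne\emptyset}\frac{|\sum_{v\in A}W_v|}{|\partial A|},$$

where $A$ ranges over all nonempty subsets of the grid. If an array $x$ has entries in $[0,1]$, integration over its level sets gives

$$\Big|\sum_vW_vx_v\Big|\le\|W\|_*\Big(\sum_{u\sim v}|x_u-x_v|+4m\Big).\tag{3.1}$$

**LEMMA 3.4.** *Let $W^1,\dots,W^J$ be centered Gaussian $m\times m$ arrays, possibly dependent, each with covariance at most $\sigma^2I$. Then*

$$\mathbb E\max_l\|W^l\|_*\le C\sigma\big[(\log3m)^{3/4}+\sqrt{\log2J}\big].$$

*Proof.* The isoperimetric inequality $|\partial A|\ge4\sqrt{|A|}$ shows that every ratio above is $\frac14$-Lipschitz in the Euclidean norm of the array. Sums and boundaries are additive over connected components, so the maximum defining $\|\cdot\|_*$ is attained on a connected set.

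Let $\gamma$ be a standard Gaussian array. Apply Theorem 3.3 to $\gamma$ and $-\gamma$, with each of the $m^2$ sites as origin. Gaussian concentration and a union bound over these $2m^2$ maxima give $\mathbb E\|\gamma\|_*\le C(\log3m)^{3/4}$.

Adding a suitable independent centered Gaussian array to $W^l$ produces the law of $\sigma\gamma$. Jensen's inequality therefore gives $\mathbb E\|W^l\|_*\le\sigma\mathbb E\|\gamma\|_*$. Concentration and a union bound over $l$ complete the proof. ∎

The next lemma is the main step. Each ray is transversal to one of the three families of coordinate layers. In a layer of that family it acts like a point, so the planar estimate applies.

**LEMMA 3.5.** *Let $\gamma_1,\dots,\gamma_T$ be independent standard Gaussians, independent of the sampled rays. Then*

$$\mathbb E\sup_{x\in X_m}\frac{\big|T^{-1}\sum_s\gamma_s\mathcal R_{i_s}x\big|}{\mathrm{TV}(x)+4}\le C\rho_T.$$

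*Proof.* Let $D$ be the largest number of sampled rays that meet one voxel of the $m$-grid. Each count is binomial with mean at most $\overline D=\theta T/m^2$. The choice of $m$ ensures $\overline D\ge\log T$ and $m\le T$. Hence

$$\mathbb ED\le\log\mathbb Ee^D\le3\log m+(e-1)\overline D\le5\overline D.\tag{3.2}$$

Condition on the rays. Partition $\{1,\dots,T\}$ into $I_1,I_2,I_3$ so that, for $s\in I_j$, the unit direction of $\ell_{i_s}$ has $j$th component at least $1/\sqrt3$ in absolute value. For each $j$, split the grid into $m$ layers normal to the $j$th axis. On layer $l$, define

$$W^{j,l}_v=\sum_{s\in I_j}\gamma_s|\ell_{i_s}\cap v|.$$

A ray with $s\in I_j$ has length at most $\sqrt3/m$ in this layer. For any array $(a_v)$ on the layer, the Cauchy–Schwarz inequality therefore gives

$$\operatorname{Var}\Big(\sum_va_vW_v^{j,l}\Big)=\sum_{s\in I_j}\Big(\sum_va_v|\ell_{i_s}\cap v|\Big)^2\le\frac{\sqrt3}m\sum_va_v^2\sum_s|\ell_{i_s}\cap v|\le\frac{3D}{m^2}\sum_va_v^2.$$

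Apply (3.1) in every layer and sum over $j$ and $l$. We obtain

$$\Big|\sum_s\gamma_s\mathcal R_{i_s}x\Big|\le3m^2\big(\mathrm{TV}(x)+4\big)\max_{j,l}\|W^{j,l}\|_*.$$

Lemma 3.4 with $J=3m$ and $\sigma=\sqrt{3D}/m$ now bounds the expectation in the statement by $CmT^{-1}(\log T)^{3/4}\,\mathbb E\sqrt D$. By (3.2), this is at most $C\rho_T$. ∎

**LEMMA 3.6.** *The random variable*

$$\Lambda=\sup_{x\in X_m}\frac{|f_T(x)-f(x)|}{\mathrm{TV}(x)+4}$$

*satisfies $\mathbb E\Lambda^2\le C\rho_T^2$.*

*Proof.* For $V\ge4$, let $Z_V$ be the supremum of $|f_T-f|$ over $\{x\in X_m:\mathrm{TV}(x)+4\le V\}$. After subtracting $b_i^2$, each loss is an $8$-Lipschitz function of $\mathcal R_ix$ that vanishes at zero. The subtracted terms contribute at most $4/\sqrt T$ to $\mathbb EZ_V$.

Use symmetrization, the contraction inequality [12, Theorem 4.12], and the comparison of Rademacher with Gaussian averages. Together with Lemma 3.5, they give

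$$\mathbb EZ_V\le\frac4{\sqrt T}+32\sqrt{\frac\pi2}\ \mathbb E\sup_{\mathrm{TV}(x)+4\le V}\Big|\frac1T\sum_s\gamma_s\mathcal R_{i_s}x\Big|\le CV\rho_T.$$

Changing one sampled index changes $Z_V$ by at most $14/T$. The Efron–Stein inequality gives $\operatorname{Var}Z_V\le196/T$. Finally,

$$\Lambda\le\sup_{j\ge2}2^{1-j}Z_{2^j}\le C\rho_T+\sum_{j\ge2}2^{1-j}\,|Z_{2^j}-\mathbb EZ_{2^j}|.$$

Take $L^2$ norms and use $T^{-1/2}\le\rho_T$. ∎

### 3.3. Ray complexity

We now combine the three errors.

**THEOREM 3.7.** *Under Assumption 2.1, for every $n$, $K$ and $T\ge\max\{\theta,3\}$, SR-ADMM reads at most $T$ rays and performs $\mathcal O(\theta^2T^{5/2})$ arithmetic operations. Its output, stored on the $m$-grid, satisfies*

$$\mathbb E\big[F(\widehat x)-F^*\big]\le C\min\Big\{\frac{\rho_T}\mu,\ \ \rho_T\big(1+\mathrm{TV}(x^*)\big)+\frac{\rho_T^2}{\mu^2}\Big\}.\tag{3.3}$$

*Proof.* Put $\Delta=F(\widehat x)-F^*$ and $V=\mathrm{TV}(x^*)$. Compare $\widehat x$ with $P_mx^*$, using Lemmas 3.1 and 3.2 and the definition of $\Lambda$. This gives

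$$\Delta\le T^{-1/2}+28\rho_TV+\Lambda\big(\mathrm{TV}(\widehat x)+V+8\big).\tag{3.4}$$

Since $\mu\mathrm{TV}(\widehat x)\le F_T(0)+1\le5$ and $f\le14$, we have $\Delta\le19$. Since $f$ is quadratic and $x^*$ minimizes $F$ over a convex set,

$$\frac1K\sum_i\big(\mathcal R_i(\widehat x-x^*)\big)^2\le\Delta.$$

Hence $f(x^*)-f(\widehat x)\le8\sqrt\Delta$, and

$$\mu\mathrm{TV}(\widehat x)\le\mu V+\Delta+8\sqrt\Delta\le\mu V+13\sqrt\Delta.$$

Insert this into (3.4) and use $13\Lambda\sqrt\Delta/\mu\le\Delta/2+85\Lambda^2/\mu^2$. Lemma 3.6 yields the second bound in (3.3). The first follows from $V\le F(0)/\mu\le4/\mu$ when $\rho_T\le\mu$, and from $\Delta\le19$ otherwise.

A ray meets $\mathcal O(m)$ voxels of the $m$-grid, so one iteration costs $\mathcal O(m^3+Tm)$. The operation count follows from $m\le\sqrt{\theta T}$ and the choice of $N$. ∎

**REMARK 3.1.** For fixed $\mu$ and $\theta$, expected accuracy $1/n$ is reached with $\mathcal O(n^2\log^{3/2}n)$ rays, although there are $n^3$ unknowns. The loop enters the proof only through Lemma 3.1, so any solver that reaches the same tolerance can replace it. The theorem also covers the unconstrained model of [2] on this grid whenever that model has a minimizer with values in $[0,1]$.

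## 4. Lower bounds

In this section we construct scans on which the rate of Theorem 3.7 cannot be improved.

A *$T$-ray method* knows $n$, $\mu$ and all the lines. It reads at most $T$ entries of $b$ and returns a point of $X_n$. It may be randomized and adaptive, and its computation is unrestricted. We call it *uniform* if the entries it reads are given by $T$ independent uniform indices. This includes every method that accesses the data only through $T$ uniformly sampled component gradients.

### 4.1. A family of hard instances

We construct a large set of images on which $\mathrm{TV}$ is linear. Similar staircases appear in lower bounds for isotonic regression [7].

Fix a smooth $1$-periodic function $p_0:\mathbb R\to[-1,1]$ such that

$$p_0(0)=0,\qquad |p_0'|\le9,\qquad p_0=1\ \text{on }[\tfrac18,\tfrac38],\qquad p_0=-1\ \text{on }[\tfrac58,\tfrac78].$$

Let $d\in\{2,3\}$, and let $P$ and $1/\delta$ be powers of two with $1/n\le\delta\le1/(8P)$. Put $p(r)=p_0(Pr)$ and $a=P\delta/2$.

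Let $I_+$ and $I_-$ consist of the $r\in[0,1)$ for which the fractional part of $Pr$ lies in $[\frac18,\frac38)$ and $[\frac58,\frac78)$, respectively. Both sets are unions of dyadic intervals of length $\delta$. Define

$$\varphi(r)=\frac P2\int_0^{\delta\lfloor r/\delta\rfloor}(\mathbf 1_{I_+}-\mathbf 1_{I_-}),\qquad x_0(t)=\sum_{j=1}^d\varphi(t_j),\qquad\kappa(t)=-\sum_{j=1}^dp'(t_j).$$

Then $0\le\varphi\le1/8$. An *active cell* is a product of $d$ dyadic $\delta$-intervals contained in $I_+$, times $[0,1)$ if $d=2$. There are $(4\delta)^{-d}$ active cells.

We call $u\in X_n$ *admissible* if it has the following properties:

- It takes values in $\{0,a\}$ and vanishes outside the active cells.
- In each active cell it is nondecreasing in every coordinate.
- If $d=2$, it does not depend on $t_3$.

**LEMMA 4.1.** *The function $\mathcal B(x)=\mathrm{TV}(x)-\int_Q\kappa x$ is nonnegative on $X_n$. For every admissible $u$, we have $x_0+u\in X_n$ and $\mathcal B(x_0+u)=0$.*

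*Proof.* Since $p(0)=p(1)=0$, integration by parts gives

$$\int_Q\kappa x=\frac1{n^2}\sum_{j=1}^d\ \sum_{\text{faces normal to }e_j}p(t_j)\cdot(\text{jump of }x\text{ across the face}).$$

As $|p|\le1$, this proves $\mathcal B\ge0$.

Now let $x=x_0+u$. Its values lie in $[0,\frac38+\frac1{16}]$. If $d=2$, it has no jumps in the third direction. Consider a face normal to $e_j$, $j\le d$, at position $t_j$.

If $t_j\notin\overline{I_+}$, then $u$ vanishes on both sides. The jump is either zero, or $-a$ at a point where $p=-1$.

If $t_j\in\overline{I_+}$, then $p(t_j)=1$. At the right endpoint of a $\delta$-interval of $I_+$, the jump of $x_0$ is $a$ and the jump of $u$ is at least $-a$. At the other points of $\overline{I_+}$, neither function decreases.

Thus every term in the sum equals the absolute value of the jump. ∎

Let $\nu$ be a probability measure on lines, with $L^2$ inner product $\langle\cdot,\cdot\rangle_\nu$. Suppose a function $\zeta$ on lines satisfies

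$$\langle\zeta,\mathcal Rx\rangle_\nu=\int_Q\kappa x\qquad(x\in X_n).\tag{4.1}$$

Put $b^0=\mathcal Rx_0+\mu\zeta/2$. For data $b^0+\xi$, the objective $F_\xi(x)=\|\mathcal Rx-b^0-\xi\|_\nu^2+\mu\mathrm{TV}(x)$ then satisfies

$$F_\xi(x)-F_\xi(x_0)=\|\mathcal R(x-x_0)\|_\nu^2-2\langle\xi,\mathcal R(x-x_0)\rangle_\nu+\mu\mathcal B(x).\tag{4.2}$$

### 4.2. Uniform sampling

A subset of a square or a grid is an *upper set* if it is closed under increasing either coordinate. The following is Shor's lower bound on the expected number of unmatched points in a maximum up-right matching. We state it in the dual form given by Hall's theorem.

**THEOREM 4.2 (Shor [15]).** *Take $M$ independent uniform points in the unit square, with independent uniform signs. The expected maximum, over upper sets, of the sum of the signs in the set is at least $c\sqrt M(\log M)^{3/4}$.*

**LEMMA 4.3.** *Let $\xi$ be a $q\times q$ array of independent uniform signs, where $q$ is a sufficiently large power of two. Then*

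$$\mathbb E\max_{U\ \mathrm{upper}}\ \sum_{v\in U}\xi_v\ge c_1q(\log q)^{3/4}.$$

*Proof.* Choose a power of two $r$ with $24\log q\le r^2<96\log q$. Split the grid into $r\times r$ blocks, and split the unit square into the corresponding half-open squares. Apply Theorem 4.2 with $M=q^2/4$.

The number of points in one square has mean $r^2/4$. It exceeds $r^2$ with probability at most $(e/4)^{r^2}\le q^{-9}$. Outside an event of probability $q^{-7}$, every square therefore holds at most $r^2$ points.

An upper set meets at most $2q/r$ squares without containing them, because there is at most one such square on each diagonal. Deleting these squares leaves an upper set made of whole squares. Outside the exceptional event, this changes the signed sum by at most $2qr$.

Given such positions, identify the points of each square with distinct sites of its block. By Jensen's inequality, including the remaining independent signs cannot decrease the expected maximum over upper sets of blocks. The expectation in the statement is thus at least $cq(\log q)^{3/4}-2qr-q^{-5}$. Since $r=\mathcal O(\sqrt{\log q})$, the claim follows. ∎

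**THEOREM 4.4.** *Let $0<\mu\le1/32$ and $T\ge\mu^{-4}$. For every uniform $T$-ray method there is an instance of (1.2), satisfying Assumption 2.1 with $\theta=1$, on which its output $\widehat x$ obeys*

$$\mathbb E\big[F(\widehat x)-F^*\big]\ge\frac{c\,(\log T)^{3/4}}{\mu\sqrt T}.$$

*Proof.* Let $\Gamma$ be a large absolute constant, fixed at the end. Let $n$ be the least power of two with $n^2\ge\Gamma T$. Take the $K=n^2$ vertical lines through the centers of the voxel columns, and let $\nu$ be uniform on them.

Use Section 4.1 with $d=2$. Choose $P$ with $1/(64\mu)<P\le1/(32\mu)$, and set $\delta=q/n$, where $q$ is the largest power of two not exceeding $\sqrt{n/P}$. Since $P\le T^{1/4}\le\sqrt n$, for large $\Gamma$ we have

$$q\ge\tfrac12n^{1/4},\qquad P\delta\le\tfrac18,\qquad a^2\le\frac P{4n}.$$

The column averages $\zeta$ of $\kappa$ satisfy (4.1). Since $|\kappa|\le18P$, we have $|b^0|\le1$. Let $\xi$ consist of independent uniform signs, so that $|b^0+\xi|\le2$.

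Define $\Psi(\xi)=F_\xi(x_0)-\min_{X_n}F_\xi$, and let $S$ be the set of indices read. Given everything the method has seen, the signs outside $S$ have mean zero. Since (4.2) is affine in $\xi$,

$$\mathbb E\big[F_\xi(\widehat x)-\min_{X_n}F_\xi\big]\ge\mathbb E\Psi(\xi)-\mathbb E\Psi(\xi\mathbf 1_S).\tag{4.3}$$

We first bound $\mathbb E\Psi(\xi)$ from below. Each of the $n^2/(16q^2)$ active cells consists of $q\times q$ columns. In each cell, choose the upper set of columns with the largest sum of signs, and let $u=a$ on these columns and $u=0$ elsewhere. This $u$ is admissible. By (4.2) and Lemmas 4.1 and 4.3, for large $\Gamma$,

$$\mathbb E\Psi(\xi)\ge\frac{2a}{n^2}\cdot\frac{n^2}{16q^2}\cdot c_1q(\log q)^{3/4}-a^2\ge\frac{c_2(\log n)^{3/4}}{\mu n},\tag{4.4}$$

where $c_2$ does not depend on $\Gamma$.

Next let $\xi'=\xi\mathbf 1_S$, and let $x$ minimize $F_{\xi'}$. By (4.2), $\mu\mathcal B(x)\le2$. Since $\int\kappa x\le18P\le1/\mu$, we get $\mathrm{TV}(x)\le3/\mu$. Applying (3.1) in each horizontal layer gives

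$$\langle\xi',\mathcal Rx\rangle_\nu\le\frac{\mathrm{TV}(x)+4}n\,\|\xi'\|_*.$$

The term $\langle\xi',\mathcal Rx_0\rangle_\nu$ has mean zero. Hence

$$\mathbb E\Psi(\xi\mathbf 1_S)\le\frac{14}{\mu n}\,\mathbb E\|\xi\mathbf 1_S\|_*.\tag{4.5}$$

By Jensen's inequality, $\mathbb E_\xi\|\xi\mathbf 1_S\|_*$ is nondecreasing in $S$. Let $S'$ be generated by a Poisson number of uniform draws with mean $2T$. This number is at least $T$ with probability at least $1/2$, so

$$\mathbb E\|\xi\mathbf 1_S\|_*\le2\,\mathbb E\|\xi\mathbf 1_{S'}\|_*.$$

Indices belong to $S'$ independently, with a common probability $\eta\le2/\Gamma$. Let $\gamma$ be a standard Gaussian array, and choose $\vartheta>0$ with $\mathbb P(|\gamma_v|>\vartheta)=\eta$. Then $\xi\mathbf 1_{S'}$ has the law of the array $\chi_v=\operatorname{sign}(\gamma_v)\mathbf 1_{\{|\gamma_v|>\vartheta\}}$. Moreover, $\mathbb E[\gamma\mid\chi]=\vartheta'\chi$ for some $\vartheta'\ge\vartheta$. Jensen's inequality and Lemma 3.4 give

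$$\mathbb E\|\xi\mathbf 1_{S'}\|_*\le C\vartheta^{-1}(\log n)^{3/4}.$$

Since $\eta\le2/\Gamma$, we can fix $\Gamma$ so that $\vartheta$ is large enough to make (4.5) at most half of the last expression in (4.4). Now (4.3) and $\sqrt T\le n\le2\sqrt{\Gamma T}$ prove the bound on average over $\xi$. It therefore holds for some fixed $\xi$. ∎

**COROLLARY 4.5.** *Fix $\theta\ge1$. There is an absolute $c_0>0$ such that the following holds for $0<\mu\le1/32$ and $0<\varepsilon\le c_0\mu$. The least $T$ for which a uniform $T$-ray method has expected gap at most $\varepsilon$ on all instances satisfying Assumption 2.1 is*

$$\Theta\Big(\frac{\log^{3/2}(1/\varepsilon)}{\mu^2\varepsilon^2}\Big),$$

*with constants depending only on $\theta$. SR-ADMM attains this order.*

*Proof.* The upper bound follows from Theorem 3.7, since $\log(1/(\mu\varepsilon))\le2\log(1/\varepsilon)$.

For the lower bound, take $T=\lceil c_3(\mu\varepsilon)^{-2}\log^{3/2}(1/\varepsilon)\rceil$. Choose $c_3$ small, and then $c_0$ small enough that $T\ge\max\{\mu^{-4},1/\varepsilon\}$. Theorem 4.4 gives an expected gap larger than $\varepsilon$. Smaller budgets are covered because a method may ignore samples. ∎

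### 4.3. Adaptive sampling and many views

The instance above has a single view, and its analysis uses uniform sampling. We now show that the power $T^{-1/2}$ depends on neither restriction. Consider two laws on lines:

- $\nu_{\rm one}$ is uniform on the vertical lines through $Q$.
- $\nu_{\rm rot}$ is the rotating parallel-beam law on horizontal lines. The height, the angle and the signed distance from the central vertical axis of $Q$ are independent and uniform on $[0,1)$, $[0,\pi)$ and $[-1,1]$.

Under either law, a cube of side $r$ is met with probability at most $r^2$.

**THEOREM 4.6.** *There is an absolute $\mu_0\in(0,1/32]$ with the following property. Let $0<\mu\le\mu_0$, $T\ge\mu^{-4}$ and $\nu\in\{\nu_{\rm one},\nu_{\rm rot}\}$. There are $n$, $K$ and a random instance of (1.2), with lines drawn independently from $\nu$, such that every $T$-ray method satisfies*

$$\mathbb E\big[(F(\widehat x)-F^*)\mathbf 1_{\mathcal E}\big]\ge\begin{cases}c/(\mu\sqrt T),&\nu=\nu_{\rm one},\\ c/\sqrt T,&\nu=\nu_{\rm rot}.\end{cases}$$

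*Here $\mathcal E$ is the event that Assumption 2.1 holds with $\theta=2$.*

*Proof.* We use Section 4.1 with $n=1/\delta$, followed by Assouad's method [17]. Let $\mathcal C$ be the set of active cells, and let $u_E$ be the average of a function $u$ over $E\in\mathcal C$. For each law, we first verify (4.1) and find $\alpha,\varsigma$ such that

$$\|\mathcal Ru\|_\nu^2\ge\alpha\sum_{E\in\mathcal C}u_E^2,\qquad\sum_{E\in\mathcal C}|\ell\cap E|^2\le\varsigma\tag{4.6}$$

for all voxelwise constant $u$ and all lines $\ell$ of that law.

For $\nu_{\rm one}$, take $d=2$ and $P$ as in Theorem 4.4. Then $\zeta=\kappa$, $\alpha=\delta^2$ and $\varsigma=1$ work, and $|b^0|\le1$.

For $\nu_{\rm rot}$, take $d=3$ and $P=1$. Multiply $\kappa$ by a fixed smooth cutoff in $(t_1,t_2)$ that equals one on the unit square. Filtered back-projection in each horizontal plane writes this smooth function as the back-projection of a bounded function. This gives (4.1) with $|\zeta|\le C$. Since $|\mathcal Rx_0|\le3\sqrt2/8$, we have $|b^0|\le1$ for small $\mu_0$.

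Let $\widehat u$ denote the Fourier transform in $(t_1,t_2)$, with kernel $e^{-2\pi i\omega\cdot t}$. The Fourier slice theorem gives

$$\|\mathcal Ru\|_{\nu_{\rm rot}}^2=\frac1{2\pi}\int_0^1\!\!\int_{\mathbb R^2}\frac{|\widehat u(\omega,t_3)|^2}{|\omega|}\,d\omega\,dt_3.$$

A function that is constant on the squares of a $\delta$-grid has at least the fraction $(2/\pi)^4$ of its Fourier energy in $\{\|\omega\|_\infty\le1/(2\delta)\}$. Thus $\|\mathcal Ru\|_\nu^2\ge c\delta\|u\|_{L^2}^2$. So (4.6) holds with $\alpha=c\delta^4$ and $\varsigma=2\delta$.

In both cases, let $\delta$ be the largest negative power of two for which

$$2a^2T\varsigma\le|\mathcal C|/2.\tag{4.7}$$

This condition reads $\delta^4\le1/(16P^2T)$ for $\nu_{\rm one}$ and $\delta^6\le1/(128T)$ for $\nu_{\rm rot}$. The assumption on $T$ ensures $\delta\le1/(8P)$.

Draw $\beta$ uniformly from $\{0,1\}^{\mathcal C}$ and put $x_\beta=x_0+a\sum_E\beta_E\mathbf 1_E$. Given $\beta$ and the lines, let the $\xi_i\in\{-1,1\}$ be independent with means $\mathcal R_i(x_\beta-x_0)\in[0,\frac12]$. Set $b_i=b^0(\ell_i)+\xi_i$.

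Keep $n$ fixed and let $K\to\infty$. Given $\beta$, the coefficients of the quadratic $f$ are averages of bounded independent variables. By (4.2), $F(x)-F(x_0)$ therefore converges in mean, uniformly on $X_n$, to

$$\|\mathcal R(x-x_\beta)\|_\nu^2-\|\mathcal R(x_0-x_\beta)\|_\nu^2+\mu\mathcal B(x).$$

Also $\mathbb P(\mathcal E)\to1$, and $F$ is bounded independently of $K$. Since $F^*\le F(x_\beta)$, Lemma 4.1 gives, uniformly over all methods,

$$\mathbb E\big[(F(\widehat x)-F^*)\mathbf 1_{\mathcal E}\big]\ge\mathbb E\|\mathcal R(\widehat x-x_\beta)\|_\nu^2-o(1).\tag{4.8}$$

Let $\mathbb P_\beta$ be the joint law of the lines, the internal randomness of the method and the entries it reads. Let $\beta^E$ be $\beta$ with bit $E$ flipped. Two signs with means $r,r'\in[0,\frac12]$ have Kullback–Leibler divergence at most $2(r-r')^2$, and rereading an entry adds no information. The chain rule, (4.6) and (4.7) give

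$$\sum_{E\in\mathcal C}\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_{\beta^E})\le2a^2T\varsigma\le|\mathcal C|/2.$$

By Pinsker's and Jensen's inequalities, the total variation distance between these laws is at most $1/2$ on average over $E$. Every estimator of $\beta$ therefore gets at least $|\mathcal C|/4$ bits wrong in expectation.

Estimate $\beta_E$ by testing whether $(\widehat x-x_0)_E>a/2$. A wrong bit implies $|(\widehat x-x_\beta)_E|\ge a/2$. Hence, by (4.6),

$$\mathbb E\|\mathcal R(\widehat x-x_\beta)\|_\nu^2\ge\frac{\alpha a^2|\mathcal C|}{16}.$$

For $\nu_{\rm one}$, the right side is of order $P^2\delta^2$, hence at least $c/(\mu\sqrt T)$. For $\nu_{\rm rot}$, it is of order $\delta^3$, hence at least $c/\sqrt T$. Taking $K$ large in (4.8) completes the proof. ∎

**REMARK 4.1.** The logarithmic factor is proved necessary only for uniform sampling and for the worst admissible geometry. We do not know whether adaptivity removes it, or what its exact power is for a scan with many views. The results measure the objective gap and use the anisotropic form of $\mathrm{TV}$. The constants and the arithmetic cost have not been optimized, and no numerical experiments are reported.

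## REFERENCES

[1] G. S. Alberti, A. Felisi, M. Santacesaria, and S. I. Trapasso, *Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform*, arXiv:2302.03577, (2023).

[2] J. Bai, Y. Chen, and X. Yu, *An inexact proximal-indefinite stochastic ADMM with applications in 3D CT reconstruction*, preprint.

[3] J. Bai, W. Hager, and H. Zhang, *An inexact accelerated stochastic ADMM for separable convex optimization*, Comput. Optim. Appl., 81 (2022), pp. 479–518.

[4] T. A. Bubba, E. Morotti, F. Porta, V. Ruggiero, and I. Trombini, *A line-search-based stochastic gradient method for 3D computed tomography*, arXiv:2605.12085, (2026).

[5] A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb, *Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications*, SIAM J. Optim., 28 (2018), pp. 2783–2808.

[6] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program., 159 (2016), pp. 253–287.

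[7] S. Chatterjee, A. Guntuboyina, and B. Sen, *On matrix estimation under monotonicity constraints*, Bernoulli, 24 (2018), pp. 1072–1100.

[8] M. del Álamo and A. Munk, *Total variation multiscale estimators for linear inverse problems*, Inf. Inference, 9 (2020), pp. 961–986.

[9] J. Ding and M. Wirth, *Correlation length of the two-dimensional random field Ising model via greedy lattice animal*, Duke Math. J., 172 (2023), pp. 1781–1811.

[10] N. García Trillos and D. Slepčev, *Continuum limit of total variation on point clouds*, Arch. Ration. Mech. Anal., 220 (2016), pp. 193–241.

[11] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, Proc. 29th Conference on Learning Theory, (2016), pp. 1115–1146.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[13] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica, 9 (1989), pp. 161–187.

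[14] E. Papoutsellis, Z. Kereta, and K. Papafitsoros, *Split, skip and play: variance-reduced ProxSkip for tomography reconstruction is extremely fast*, arXiv:2602.09527, (2026).

[15] P. W. Shor, *The average-case analysis of some on-line algorithms for bin packing*, Combinatorica, 6 (1986), pp. 179–200.

[16] J. Tang, K. Egiazarian, M. Golbabaee, and M. Davies, *The practicality of stochastic optimization in imaging inverse problems*, IEEE Trans. Comput. Imaging, 6 (2020), pp. 1471–1485.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
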